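# One Reward for All Markov Decision Processes: Control Synthesis for Linear Temporal Logic with a Constant Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** For each linear temporal logic (LTL) formula we construct one reward function, with values in $[0,1]$, that reads only the labels seen so far and has no parameters. In every finite Markov decision process (MDP), and for every constant discount factor $\gamma$ close enough to 1, all reward-optimal policies maximize the probability of satisfying the formula, and one of them has finite memory. The reward replays the run of an automaton with heavy-tailed holding times. A horizon $1/(1-\gamma)>(4\kappa)^d$ suffices, where $\kappa$ is a condition number of the product MDP and $d$ is the depth of the acceptance condition. For $d\ge2$ this exponent is optimal among bounded label-based rewards that can be optimized with a fixed finite memory. For $d=2$ it is optimal without the memory restriction. We also show that finite-state rewards suffice exactly for obligation formulas, and exactly for persistence formulas when satisfaction with probability one is possible. This answers a question of Sadigh et al.

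## I. Introduction

Reinforcement learning is suited to systems whose dynamics can be sampled but are not known, and LTL is a convenient language for stating what such systems should do. To combine the two, one would like to turn a formula into the objective that standard learning algorithms optimize: a scalar reward with a constant discount factor $\gamma$.

Sadigh et al. [1] proposed such a translation, which rewards and penalizes the two sets of one pair of a deterministic Rabin automaton. Their Theorem 1 concerns formulas that can be satisfied with probability one. It asserts that reward-optimal policies achieve this for a suitable pair, all sufficiently large penalties and all $\gamma$ near 1. They conjectured that suitable weights maximize the satisfaction probability in general, and asked for which fragments of LTL this holds otherwise. Hahn et al. gave counterexamples to the theorem [2], and later ruled out faithful memoryless rewards for Rabin conditions [3].

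Subsequent work has recovered correctness in other settings. The reduction of [2] adds actions and random transitions, governed by a parameter that must be tuned to the MDP. Bozkurt et al. [4], [5] use rewards and state-dependent discount factors that vary together with a parameter, an idea that goes back to multi-discounted games [6]–[8]. Le et al. [9] give an exact translation to average reward that needs no transition probabilities. Their reward machine is built from the states and actions of the MDP, and it records the transitions observed so far. There are also algorithms that learn reachability objectives directly [10]. On the negative side, Alur et al. [11] show that no bounded reward with a fixed $\gamma$ is correct for all MDPs. They also show that no finite machine reading only labels is correct for $\mathbf{GF}\,g$ under average reward.

These results leave open whether a guarantee of the form sought in [1] is possible: a reward determined by the formula alone that is correct for all $\gamma$ near 1. We prove that it is (Theorem 1). No pair or weight has to be chosen, no actions are added, and the probability-one hypothesis is dropped. The same reward serves every finite MDP and every $\gamma$ above an explicit threshold. To our knowledge, no reward with this property was known. Our reward has unbounded memory, and Theorem 2 determines the formulas for which this is unavoidable. Theorem 3 gives lower bounds on the threshold.

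The new ingredient in Theorem 1 is an exact identity: one fixed reward reproduces the multi-discounted returns of [5], [8] for all values of their parameter simultaneously. The remainder of its proof is a quantitative form of the limit arguments in those papers.

Section II fixes notation. Section III defines the reward, states the theorems and discusses learning. Section IV treats two examples, and Section V concludes. The proofs are in the Appendix.

## II. Preliminaries

Let $\phi$ be an LTL formula over a finite set $\Pi$ of propositions, and let $\Sigma=2^\Pi$. We use only that $\phi$ defines an $\omega$-regular language.

An *automaton* $\langle Q,\Sigma,\delta,q_0\rangle$ is finite, deterministic and complete, with all states reachable. Its run on $w=w_0w_1\cdots$ is given by $q_{t+1}=\delta(q_t,w_t)$. A *loop* is the set of states of a closed walk of positive length. The loops are exactly the sets of states that runs visit infinitely often.

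**Definition 1.** A *ranked automaton* for $\phi$ is an automaton with a *rank* $\rho:Q\to\{1,\dots,d\}$ and a *verdict* $c:Q\to\{0,1\}$ satisfying the following condition for every word $w$. Among the states that the run on $w$ visits infinitely often, all those of largest rank have verdict 1 if $w\models\phi$, and verdict 0 otherwise. The *verdict of a loop* is the common verdict of its states of largest rank. The *depth* of $\phi$ is the least possible $d$.

Deterministic parity automata are ranked automata. Every formula has a deterministic Rabin automaton [12], and one with $n_F$ pairs yields a parity automaton with at most $2n_F+1$ priorities [13]. Thus $d\le 2n_F+1$. From now on $d$ is the depth of $\phi$, and $\mathcal D$ is a fixed ranked automaton for $\phi$ with $d$ ranks.

The formulas of depth 1 are those recognized by deterministic weak automata, known as *obligation* formulas [14]. A *persistence* formula is one recognized by a deterministic co-Büchi automaton, which accepts when a set $B$ of states is visited only finitely often.

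**Definition 2.** A *labeled MDP* $\mathcal M=\langle S,\mathcal A,P,s_0,\Pi,L\rangle$ has finitely many states and actions and a labeling $L:S\to\Sigma$. The *product* $\mathcal P=\mathcal M\times\mathcal D$ starts at $x_0=(s_0,q_0)$. Under action $a$ it moves from $(s,q)$ to $(s',\delta(q,L(s)))$ with probability $P(s,a,s')$. We keep only its reachable states, which inherit $\rho$ and $c$.

Policies may use randomization and the history of states and actions, so $\mathcal M$ and $\mathcal P$ have the same policies. A *stationary* policy of a product assigns one action to each product state.

Let $v_\pi(x)$ be the probability that the run from $x$ under $\pi$ is accepting, and let $v=\sup_\pi v_\pi$. Thus $v_\pi(x_0)$ is the probability that $L(s_0)L(s_1)\cdots$ satisfies $\phi$. We write $P_av(x)$ for the expectation of $v$ after action $a$ at $x$, so that $v(x)=\max_aP_av(x)$.

We use two standard facts about finite MDPs.

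**Fact 1** [15]. For a parity objective, some stationary policy maximizes the probability of acceptance from every state, and some stationary policy minimizes it from every state.

This applies to $\mathcal P$, whose runs are accepting when the largest value of $2\rho+c$ seen infinitely often is odd.

**Fact 2** [16], [17]. Given $\lambda(x)\in(0,1)$ and $r(x)\in\mathbb R$, let
$$V_\pi(x)=\mathbb E_x^\pi\sum_{n\ge0}r(x_n)\lambda(x_n)\prod_{i<n}(1-\lambda(x_i)),\qquad V=\sup_\pi V_\pi .$$
Call an action *greedy* at $x$ if it maximizes $P_aV(x)$. Then $V_\pi(x)=V(x)$ if and only if $\pi$, started at $x$, almost surely uses only greedy actions.

## III. Synthesis through a Single Reward

### A. Problem Formulation

**Definition 3.** A *reward* is a bounded function $W:\Sigma^*\to\mathbb R$. For $\gamma\in(0,1)$, the *return* of a word and the *utility* of a policy are
$$R_\gamma(w)=(1-\gamma)\sum_{t\ge0}\gamma^tW(w_0\cdots w_{t-1}),\qquad U_\gamma(\pi)=\mathbb E^\pi R_\gamma\big(L(s_0)L(s_1)\cdots\big).$$
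The pair $(W,\gamma)$ is *correct on* $\mathcal M$ if every policy that maximizes $U_\gamma$ also maximizes the probability of $\phi$.

A maximizer of $U_\gamma$ always exists, since $W$ is bounded and the action sets are finite [17].

The next definition is used only to state the threshold on $\gamma$. The reward does not depend on it.

**Definition 4.** For a stationary policy $\pi$ of $\mathcal P$, a *peak* is a recurrent state of the induced chain whose rank is largest in its recurrent class. Let $\tau$ be the first time $n\ge1$ at which the chain is at a peak, and let $T=\max_{\pi,x}\mathbb E^\pi_x\tau$. Let $\Delta$ be the least positive number among $1$, the values $v(x)$ and the gaps $v(x)-P_av(x)$. The *condition number* of $\mathcal M$ is $\kappa=T/\Delta$.

The quantity $T$ plays a role similar to the recurrence time of [18].

Our reward replays the run of $\mathcal D$ slowly, lingering longer at states of higher rank. For $\theta\in(0,1]$, the Sibuya distribution [19] is given by
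$$\Pr(H=j)=\frac{\theta}{j}\prod_{i=1}^{j-1}\Big(1-\frac{\theta}{i}\Big),\qquad j\ge1. \tag{1}$$

**Definition 5.** Put $\theta(q)=(d+1-\rho(q))/d$. Given a word $w$ with run $q_0q_1\cdots$, let $H_0,H_1,\dots$ be independent, where $H_n$ has distribution (1) with parameter $\theta(q_n)$. Put $J_0=0$ and $J_{n+1}=J_n+H_n$. The *replay reward* is
$$W_\phi(w_0\cdots w_{t-1})=\sum_{n=0}^{t}c(q_n)\Pr(J_n\le t<J_{n+1}). \tag{2}$$

Since $J_n\ge n$, this is the expected verdict of the state being replayed at time $t$. It depends only on $q_0,\dots,q_t$, so it is a deterministic function of $w_0\cdots w_{t-1}$. It is a rational number in $[0,1]$, and truncated convolutions compute it in $O(t^3)$ arithmetic operations.

**Theorem 1.** *Let $\phi$ have depth $d$, and use the reward $W_\phi$. For every labeled MDP $\mathcal M$ and every $\gamma\in(0,1)$:*

1. *Some stationary policy of $\mathcal P$ maximizes $U_\gamma$ among all policies.*
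2. *Every stationary policy $\pi$ of $\mathcal P$ satisfies $|U_\gamma(\pi)-v_\pi(x_0)|\le 2T(1-\gamma)^{1/d}$.*
3. *If $1/(1-\gamma)>(4\kappa)^d$, then every policy that maximizes $U_\gamma$ maximizes the probability of $\phi$.*

*Proof.* See Appendix A. The idea is that a holding time with distribution (1) turns the discount factor $\gamma$ into $1-(1-\gamma)^\theta$, whatever $\gamma$ is. As $\gamma\to1$, each rank therefore comes to outweigh all lower ranks, while any single visit becomes negligible. ∎

In particular, above the threshold, if some policy satisfies $\phi$ with probability one then every reward-optimal policy does. This is the conclusion sought in [1].

The threshold can be bounded in advance. Suppose that $\mathcal P$ has $N$ states and all probabilities are multiples of $1/b$. From any state a peak is reached within $N$ steps with probability at least $b^{-N}$, so $T\le Nb^N$. Let $P'$ be the transient block of a stationary policy attaining $v$. Then
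$$\det(I-P')=\exp\Big(-\sum_{j\ge1}\operatorname{tr}(P'^j)/j\Big)\in(0,1].$$
Cramer's rule for the integer matrix $b(I-P')$ gives the values $v(x)$ a common denominator of at most $b^N$. Hence $\Delta\ge b^{-N-1}$ and $\kappa\le Nb^{2N+1}$.

### B. Necessary Memory and Horizon

A reward is *carried by* an automaton $\mathcal K$ if $W(u)$ depends only on the state that $\mathcal K$ reaches on $u$. It is *finite-state* if some automaton carries it. The rewards of [1] are carried by the Rabin automaton, for every choice of pair and weights.

**Theorem 2.**

1. *If $\phi$ is an obligation formula, then $W_\phi$ is finite-state. Otherwise, for every automaton $\mathcal K$ there is an MDP on which no pair $(W,\gamma)$ with $W$ carried by $\mathcal K$ is correct.*
2. *If $\phi$ is a persistence formula, there is a finite-state reward that, on each MDP with $v(x_0)=1$, is correct for all $\gamma$ close enough to 1. Otherwise, the MDP in part 1 can be chosen with $v(x_0)=1$.*

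*Proof.* See Appendix B. A finite-state reward values a mixture of two loops by their discounted frequencies, whereas acceptance is decided by the larger loop alone. ∎

The negative statements hold even when the weights and $\gamma$ are chosen with full knowledge of the MDP. In both positive statements the reward is, up to a positive affine map, that of [1] for a suitable one-pair automaton. So, with the automaton chosen freely, the conjecture of [1] holds exactly for obligation formulas, and its theorem holds exactly for persistence formulas.

The next lower bounds also apply to rewards that are tuned to $\gamma$ and to the bound on $\kappa$.

**Theorem 3.** *Let $d\ge2$, and suppose that $(W,\gamma)$ is correct on every MDP with $\kappa\le k$.*

1. *There is a constant $C$, depending only on $\mathcal D$, such that $1/(1-\gamma)\ge k^2/C$ whenever $k\ge C$.*
2. *Suppose also that $\mathcal K$ is an automaton such that, for every MDP $\mathcal M$, some stationary policy of $\mathcal M\times\mathcal K$ maximizes $U_\gamma$. Then there is a constant $C$, depending only on $\mathcal D$ and $\mathcal K$, such that $1/(1-\gamma)\ge k^d/C$ whenever $k\ge C$.*

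*Proof.* See Appendix C. In part 2, the memory assumption forces each loop to act with a discount rate of its own. Correctness then separates the rates of consecutive nested loops by a factor of order $k$. ∎

By Theorem 1, $W_\phi$ satisfies the memory assumption with $\mathcal K=\mathcal D$. Its exponent is therefore optimal in that class for every formula of depth at least 2. For depth 2 it is optimal among all rewards.

### C. Use in Reinforcement Learning

The following procedure samples the replay online. It knows neither the MDP nor $\gamma$.

**Algorithm 1: Sampling the replay reward.** Keep a queue, initially empty, and a counter $j$, initially 1. At each time $t$:

1. Append $q_t$ to the queue.
2. Output $c(q)$, where $q$ is the head of the queue.
3. With probability $\theta(q)/j$, remove the head and set $j=1$. Otherwise increase $j$ by 1.

The time that a state spends at the head has distribution (1). Given the labels, the output therefore has mean (2). Hence it yields the utility $U_\gamma(\pi)$ for every policy $\pi$ that depends only on the history of the MDP. Rewards recorded in this way remain valid when the learner changes $\gamma$.

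A learner that supports state-dependent discounting can dispense with the queue. By Proposition 1 below, at any one value of $\gamma$ it can solve the finite problem of Fact 2 with $r=c$ and $\lambda=(1-\gamma)^\theta$, as is done in [5]. In either case, part 2 of Theorem 1 and Fact 1 control approximate solutions. A stationary policy within $\alpha$ of the optimal utility is within $\alpha+4T(1-\gamma)^{1/d}$ of the optimal probability.

## IV. Case Studies

### A. A Patrol with a Risky Shortcut

This example is a variant of counterexamples in [2] and [11]. Let $\phi=\mathbf{GF}\,g$. The automaton has two states. It is in the state of rank 2 and verdict 1 just after reading $g$, and otherwise in the state of rank 1 and verdict 0.

At an unlabeled initial state the agent has two actions. The *safe* action enters a cycle of $n\ge2$ states, of which only the last is labeled $g$. The *risky* action enters an absorbing state, which is labeled $g$ with probability $1-p$, where $1/n<1-p<1$. With $\varepsilon=\sqrt{1-\gamma}$, Proposition 1 gives
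$$U_\gamma(\text{risky})=\gamma^2(1-p),\qquad U_\gamma(\text{safe})=\gamma^2\,\frac{\gamma^{n-1}\varepsilon}{1-\gamma^{n-1}(1-\varepsilon)}\ge\gamma^2\big(1-(n-1)\varepsilon\big).$$
So $W_\phi$ selects the safe action once $1/(1-\gamma)>((n-1)/p)^2$. A unit reward for each visit to $g$, as in [1], gives the safe action a utility of at most $\gamma^2/n$. It selects the risky action for every $\gamma$.

### B. The Grid World and Traffic Specifications

The grid world formula of [1], $\mathbf{GF}A\wedge\mathbf{GF}B\wedge\mathbf G\neg C$, has a deterministic Büchi automaton, so its depth is at most 2. The traffic formula of [1] has a one-pair Rabin automaton, so its depth is at most 3.

Both bounds are exact. For the grid world take the letters $a_1=\emptyset$ and $a_2=\{A,B\}$. For the traffic formula keep the signals constant. Let $a_1$ mean adequate supply with long queues, $a_2$ adequate supply with short queues, and $a_3$ inadequate supply. In each case a word over these letters satisfies the formula exactly when the largest index occurring infinitely often is 2.

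In any ranked automaton for the formula, take a bottom strongly connected component of the part reachable by these letters. Inside it, take a bottom component after deleting the last letter, and continue in this way. This gives nested loops whose verdicts, from the innermost outward, are $0,1$ or $0,1,0$. Their largest ranks must strictly increase, so the depths are 2 and 3.

A co-Büchi automaton has no rejecting loop inside an accepting one, so neither formula is a persistence formula. By Theorem 2, for each formula the method of [1] fails on some MDP in which probability one is attainable, whatever the weights. The replay reward is correct on every MDP once the horizon exceeds $(4\kappa)^2$ or $(4\kappa)^3$, respectively.

## V. Conclusion

Every LTL formula has one bounded reward, defined on labels alone, whose discounted optimal policies maximize the satisfaction probability in every finite MDP once $\gamma$ is close enough to 1. Outside the obligation fragment such a reward needs unbounded memory, although its optimal policies do not.

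One gap remains. For $d\ge3$, our lower bound has exponent $d$ only for rewards that can be optimized with a fixed finite memory, and exponent 2 in general. We do not know whether rewards that require unbounded policy memory can achieve an exponent below $d$.

## Appendix

### A. Proof of Theorem 1

Put $\varepsilon=(1-\gamma)^{1/d}$ and
$$\lambda(q)=(1-\gamma)^{\theta(q)}=\varepsilon^{\,d+1-\rho(q)}\in(0,\varepsilon].$$

**Proposition 1.** *For every $\gamma\in(0,1)$ and every word $w$ with run $q_0q_1\cdots$, the return of $W_\phi$ is*
$$R_\gamma(w)=\sum_{n\ge0}c(q_n)\lambda(q_n)\prod_{i<n}(1-\lambda(q_i)).$$

*Proof.* The probability in (1) equals $(-1)^{j-1}\binom{\theta}{j}$. The binomial series therefore gives $\mathbb E\gamma^H=1-(1-\gamma)^\theta$, so $\mathbb E\gamma^{H_n}=1-\lambda(q_n)$. All terms below are nonnegative, and (2) gives
$$R_\gamma(w)=\sum_{n\ge0}c(q_n)\,\mathbb E\Big[(1-\gamma)\sum_{t=J_n}^{J_{n+1}-1}\gamma^t\Big]=\sum_{n\ge0}c(q_n)\,\mathbb E\big[\gamma^{J_n}(1-\gamma^{H_n})\big].$$
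Independence of the $H_i$ completes the proof. ∎

Hence $U_\gamma(\pi)=V_\pi(x_0)$ for every policy $\pi$, where $V_\pi$ is as in Fact 2 with $r=c$. Any stationary greedy policy maximizes $U_\gamma$. This proves part 1. Part 2 is a special case of the next proposition.

**Proposition 2.** *For every stationary $\pi$ and every state $x$, we have $|V_\pi(x)-v_\pi(x)|\le2\varepsilon T$.*

*Proof.* Run the chain forever. Given the run, mark each time $n$ independently with probability $\lambda(x_n)$, and let $n^*$ be the first marked time. Then $V_\pi(x)=\mathbb E\,c(x_{n^*})$.

Almost surely, a run that enters a recurrent class visits all its states infinitely often. So if $x_{n^*}$ is a peak, then $c(x_{n^*})$ is almost surely the indicator of acceptance. It remains to bound the probability that $x_{n^*}$ is not a peak.

The probability of a mark before the first visit to a peak is at most $\varepsilon T$.

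Now fix a recurrent class. Its peaks share one value $\bar\lambda$ of $\lambda$, and its other states have $\lambda\le\varepsilon\bar\lambda$. Let $e$ be the largest probability, over starting peaks in this class, that the first mark is not at a peak. For this event, either one of the times $1,\dots,\tau-1$ is marked, or time 0 is unmarked and the event occurs again from time $\tau$. By the strong Markov property,
$$e\le\varepsilon\bar\lambda T+(1-\bar\lambda)e .$$
Thus $e\le\varepsilon T$. Adding the two bounds proves the claim. ∎

For part 3, the hypothesis says that $4\varepsilon T<\Delta$. Stationary policies attain both $V$ and $v$, so Proposition 2 gives $|V-v|\le2\varepsilon T$ at every state. There are two ways in which a greedy policy could lose probability, and we exclude both.

**Case 1: an action lowers $v$.** If $a$ is greedy at $x$, then
$$P_av(x)\ge\max_{a'}P_{a'}V(x)-2\varepsilon T\ge v(x)-4\varepsilon T>v(x)-\Delta .$$
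By the definition of $\Delta$, we get $P_av(x)=v(x)$.

**Case 2: the run settles in a rejecting class of positive value.** Let $\pi$ be stationary and greedy, and let $x$ lie in a rejecting recurrent class of $\pi$. Then $V(x)=V_\pi(x)$ and $v_\pi(x)=0$. Therefore
$$v(x)\le V_\pi(x)+2\varepsilon T\le4\varepsilon T<\Delta,$$
and so $v(x)=0$.

For a stationary greedy $\pi$, Case 1 gives $v(x_0)=\mathbb E^\pi v(x_n)$ for all $n$. By Case 2, this is at most the probability that $x_n$ lies outside the rejecting recurrent classes. That probability tends to $v_\pi(x_0)$, so $v_\pi(x_0)=v(x_0)$.

Finally, restrict $\mathcal P$ to greedy actions. By Fact 1, the least acceptance probability in the restricted MDP is attained by a stationary policy, so it equals $v(x_0)$. By Fact 2, every maximizer of $U_\gamma$ almost surely uses only greedy actions. It therefore satisfies $\phi$ with probability $v(x_0)$. ∎

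### B. Proof of Theorem 2

We first extract test words from the automata. The loop arguments are classical [20], [21], and the forest below is a version of the alternating cycle decomposition [22].

**Proposition 3.** *Let $\mathcal K$ be an automaton. There are a nonempty word $u$, a set $Y=\{y_1,\dots,y_d\}$ of distinct words called blocks, and alternating bits $c_1,\dots,c_d$ such that:*

- *All blocks have the same length $\ell\ge1$ and the same first letter.*
- *Each block leads $\mathcal D\times\mathcal K$ from the state reached on $u$ back to that state.*
- *For $\xi\in Y^\omega$, we have $u\xi\models\phi$ if and only if $c_i=1$, where $i$ is the largest index of a block occurring infinitely often in $\xi$.*

*If $\phi$ is not a persistence formula, there is also such a system with two blocks and $(c_1,c_2)=(0,1)$.*

*Proof.* The reachable part of $\mathcal D\times\mathcal K$ is a ranked automaton for $\phi$. Considering a state of largest rank shows the following.

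$(*)$ A loop that is a union of loops with a common verdict has that verdict.

Let $m$ be the greatest length of a chain of loops $E_1\subset\dots\subset E_m$ with alternating verdicts. We show that $m\ge d$.

Form a forest whose roots are the maximal loops. The children of a node $N$ are the maximal sets among the loops inside $N$ whose verdict is opposite to that of $N$. The union of two intersecting loops is a loop. So the roots are disjoint, and by $(*)$ siblings are disjoint. Every branch has at most $m$ nodes.

Relabel each state as follows. If the deepest node containing it is at distance $j$ from a root, give it rank $m-j$ and the verdict of that node. States in no loop get rank 1 and either verdict.

Let $E$ be a loop, and let $N$ be the deepest node containing $E$. They have the same verdict, since otherwise $E$ would lie in a child of $N$. Suppose that the children of $N$ covered $E$. The union of those meeting $E$ would then be a loop, and by $(*)$ its verdict would be opposite to that of $N$. It would therefore lie in a single child, contradicting the choice of $N$.

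So $E$ contains states in no child of $N$. These are its states of largest new rank, and they carry the verdict of $E$. The new labeling is thus a ranked automaton for $\phi$ with $m$ ranks, and $m\ge d$.

Take an alternating chain $E_1\subset\dots\subset E_d$ and a state $z\in E_1$. Let $y_i'$ label a closed walk at $z$ whose set of states is $E_i$. Let $y_i$ be a power of $y_1'y_i'$, with exponents chosen to make the lengths equal. Let $u$ be a nonempty word reaching $z$. These words have the three properties.

For the last claim, it suffices to find a rejecting loop inside an accepting loop and apply the same construction. Suppose there is none, and let $B$ be the set of states lying in no accepting loop. Accepting loops avoid $B$. Conversely, let $E$ be a loop avoiding $B$, and choose an accepting loop through each of its states. The union of these loops is a loop containing $E$, and it is accepting by $(*)$. Hence $E$ is accepting. So $B$ defines a co-Büchi automaton for $\phi$, a contradiction. ∎

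A *lasso* is a word $yy'^\omega$ with $y\in Y^*$ and $y'\in Y^+$. A *lottery* is a finitely supported distribution on lassos. We extend functions of lassos linearly to lotteries. Put $\chi(\xi)=1$ if $u\xi\models\phi$ and $\chi(\xi)=0$ otherwise, and put $f(\xi)=R_\gamma(u\xi)$.

A *choice state* for lotteries $\mu$ and $\nu$ is an MDP state that is labeled with the common first letter of the blocks and has two actions. The first action draws a lasso from $\mu$, and the second draws one from $\nu$. The remaining letters of the lasso $yy'^\omega$ are then emitted by a deterministic path that completes $yy'$, followed by a cycle that spells $y'$.

**The negative statements.** Let $d\ge2$. Use the blocks $y_1,y_2$, and put $\sigma=c_2-c_1\in\{1,-1\}$. The MDP emits $u$ and then moves, with equal probabilities, to one of two choice states:

- the first offers $y_2^\omega$ or $y_1^\omega$;
- the second offers $(y_1y_2)^\omega$ or $\nu=\frac12y_1^\omega+\frac12y_2^\omega$.

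Write $g_i=f(y_i^\omega)$. Correctness requires a strict preference for the better option at both states, that is,
$$\sigma(g_2-g_1)>0,\qquad \sigma\big(f((y_1y_2)^\omega)-f(\nu)\big)>0. \tag{3}$$

Suppose that $\mathcal K$ carries $W$, and put $\beta=\gamma^\ell$. Each block returns $\mathcal K$ to the same state, so $f(y_i\xi)=(1-\beta)g_i+\beta f(\xi)$. It follows that
$$f((y_1y_2)^\omega)-f(\nu)=\Big(\frac{\beta}{1+\beta}-\frac12\Big)(g_2-g_1).$$
The coefficient is negative, which contradicts (3).

If $\phi$ is not a persistence formula, take $(c_1,c_2)=(0,1)$. The first option at each choice state then satisfies $\phi$, so $v(x_0)=1$.

**The positive statements.** If $d=1$, then every $H_n$ equals 1. So $W_\phi(w_0\cdots w_{t-1})=c(q_t)$, which is carried by $\mathcal D$.

For a persistence formula, take a co-Büchi automaton and give reward $-1$ in $B$ and $0$ elsewhere. For a stationary policy $\pi$ of the product, $U_\gamma(\pi)$ tends to the expected long-run average reward as $\gamma\to1$. This limit is 0 if $\pi$ satisfies $\phi$ with probability one, and negative otherwise.

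If $v(x_0)=1$, Fact 1 provides a stationary policy with limit 0. There are finitely many stationary policies. So for $\gamma$ near 1, every optimal stationary policy satisfies $\phi$ with probability one. Facts 1 and 2 extend this to all optimal policies, exactly as in the last paragraph of Appendix A. ∎

### C. Proof of Theorem 3

Take $d$ blocks from Proposition 3, using the one-state automaton as $\mathcal K$ for part 1. For $h\in Y^*$ put $f_h(\xi)=R_\gamma(uh\xi)$. Note that $uh\xi\models\phi$ exactly when $\chi(\xi)=1$. Since $W$ is bounded,
$$|R_\gamma(w)-R_\gamma(w')|\le2\|W\|_\infty\gamma^n\quad\text{if $w$ and $w'$ share their first $n$ letters.} \tag{4}$$

Let $\mathcal M(\mu,\nu)$ be the following MDP. It emits $u$. It then repeatedly either emits a uniformly random block or moves to a choice state for $\mu$ and $\nu$, each with probability $1/2$.

Every $h\in Y^*$ precedes the choice with positive probability, and a policy may choose separately after each $h$. Hence, if $(W,\gamma)$ is correct on $\mathcal M(\mu,\nu)$, then
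$$\chi(\mu)>\chi(\nu)\ \Longrightarrow\ f_h(\mu)>f_h(\nu)\ \text{ for all }h\in Y^*. \tag{5}$$

For $m\ge1$, let $\mathcal F_m$ be the finite set of lassos $yy'^\omega$ in which $y$ and $y'$ each have at most $m+1$ blocks.

**Proposition 4.** *There is a constant $C_0$, depending only on $|u|$ and $\ell$, with the following property. Let $0<\eta\le1/8$ and $C_0m/\eta\le k$. Let $h\in Y^*$, and let $\xi,\xi',\zeta,\zeta'\in\mathcal F_m$ satisfy $\chi(\xi)=\chi(\xi')$, $\chi(\zeta)=1$ and $\chi(\zeta')=0$. Then $f_h(\zeta)>f_h(\zeta')$ and*
$$|f_h(\xi)-f_h(\xi')|\le2\eta\,\big(f_h(\zeta)-f_h(\zeta')\big).$$

*Proof.* Consider $\mathcal M(\mu,\nu)$ for lotteries supported on $\mathcal F_m$. The expected time to reach the choice state is $O(|u|+\ell)$. Each lasso occupies $O(m\ell)$ product states, because $\mathcal D$ is in the same state at all block boundaries. So $T\le C_0m$ for a suitable $C_0$.

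In every comparison below, all values and gaps lie in $\{0,\eta,1\}$. Hence $\kappa\le k$, and (5) applies.

Comparing single lassos shows that $f_h$ is larger on each accepted member of $\mathcal F_m$ than on each rejected member. So a maximizer $\xi^+$ of $f_h$ on $\mathcal F_m$ is accepted, and a minimizer $\xi^-$ is rejected. Rescale $f_h$ affinely so that $f_h(\xi^+)=1$ and $f_h(\xi^-)=0$.

Comparing an accepted lasso with $(1-\eta)\xi^++\eta\xi^-$ puts its value in $(1-\eta,1]$. Comparing a rejected lasso with $\eta\xi^++(1-\eta)\xi^-$ puts its value in $[0,\eta)$. Thus $|f_h(\xi)-f_h(\xi')|<\eta$, while $f_h(\zeta)-f_h(\zeta')>1-2\eta>1/2$. ∎

Put $m=\lfloor k/(8C_0)\rfloor$, and assume that $k$ is large enough for $m\ge8$. Proposition 4 then applies both to $\mathcal F_m$ with $\eta=1/8$ and to $\mathcal F_1$ with $\eta=1/m$.

**Part 1.** Let $\sigma=c_2-c_1$ and $p=y_1^my_2$, and define
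$$G_j=\sigma\big(R_\gamma(up^\omega)-R_\gamma(up^jy_1^\omega)\big),\qquad j\ge0.$$
Fix $j$. Put $h=p^jy_1^m$ and $D=\sigma(f_h(y_2^\omega)-f_h(y_1^\omega))$, which is positive. The two instances of Proposition 4 give
$$G_j=\sigma\big(f_h((y_2y_1^m)^\omega)-f_h(y_1^\omega)\big)\ge\tfrac34D,$$
$$G_j-G_{j+1}=\sigma\big(f_h(y_2y_1^\omega)-f_h(y_1^\omega)\big)\le\tfrac2mD .$$
So $G_j>0$ and $G_{j+1}\ge(1-3/m)G_j$ for all $j$.

On the other hand, (4) gives $G_j\le2\|W\|_\infty\gamma^{jm}$. Letting $j\to\infty$ yields $\gamma^m\ge1-3/m$. Therefore
$$m(1-\gamma)\le-m\ln\gamma\le-\ln(1-3/m)\le6/m .$$
Thus $1/(1-\gamma)\ge m^2/6$, which proves part 1.

**Part 2.** We first show that prefixing a block acts affinely on $f$. This step follows the classical derivation of history-dependent discounting from stationary preferences [23], [24].

In $\mathcal M(\mu,\nu)\times\mathcal K$, the choice state is always paired with the same state of $\mathcal K$. The optimal stationary policy thus takes the same action after every $h$, and that action must be optimal after every $h$. Consequently, for all lotteries,
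$$f(\mu)>f(\nu)\ \Longrightarrow\ f_{y_i}(\mu)\ge f_{y_i}(\nu). \tag{6}$$

Regard $f$ and $f_{y_i}$ as linear functionals on the finitely supported signed measures on lassos that have total mass zero. Each such measure is a positive multiple of a difference of lotteries. By Proposition 4, there is such a measure $e_0$ with $f(e_0)=1$. If $f(e)=0$, then (6) gives $f_{y_i}(e_0+te)\ge0$ for all real $t$, so $f_{y_i}(e)=0$. Hence $f_{y_i}=\beta_if$ on this space, where $\beta_i=f_{y_i}(e_0)\ge0$.

With $g_i=f(y_i^\omega)$, this says that for every lasso $\xi$,
$$f(y_i\xi)=(1-\beta_i)g_i+\beta_if(\xi). \tag{7}$$
Choose lassos with $f(\xi)\ne f(\xi')$. By (7),
$$f(y_i^n\xi)-f(y_i^n\xi')=\beta_i^n\big(f(\xi)-f(\xi')\big)$$
for all $n$. Comparison with (4) gives $\beta_i\le\gamma$.

Put $\alpha_i=1-\beta_i^m>0$. From (7) we obtain
$$f(y_d^my_{d-1}^\omega)-g_{d-1}=\alpha_d(g_d-g_{d-1}),$$
$$f\big((y_i^my_{i+1})^\omega\big)-g_{i+1}=\frac{\alpha_i\,(g_i-g_{i+1})}{\alpha_i+(1-\alpha_i)(1-\beta_{i+1})}\qquad(i<d).$$
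Each left side compares two lassos in $\mathcal F_m$ with the same value of $\chi$. Each right side is a multiple of the difference between two lassos with opposite values of $\chi$. By Proposition 4 with $\eta=1/8$, the multipliers are at most $1/4$. Hence $\alpha_d\le1/4$, and $3\alpha_i\le1-\beta_{i+1}$ for $i<d$.

In particular every $\alpha_i$ is at most $1/3$, so
$$m(1-\beta_i)\le-m\ln\beta_i=-\ln(1-\alpha_i)\le2\alpha_i .$$
It follows that $1-\beta_d\le1/m$, and that $1-\beta_i\le(1-\beta_{i+1})/m$ for $i<d$. We conclude that
$$1-\gamma\le1-\beta_1\le m^{-d},$$
which proves part 2. ∎
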